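# A Voting Algorithm for Parallel Decision Trees with Nearly Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision tree is trained on $M$ machines with $n$ samples each, most of the communication goes into finding the best attribute at each node. The PV-Tree algorithm of Meng et al. reduces this cost by letting each machine vote for $k$ attributes. Its guarantee, however, requires a single machine to be able to tell the best attribute from the $(k+1)$-th. We remove this requirement with a new voting rule, the *Hierarchical Voting Decision Tree (HV-Tree)*. Each machine exchanges $k$ times a polylogarithmic number of words, however many values the attributes take. Let $\gamma_j$ be the difference between the square roots of the largest and the $j$-th largest gain. We prove that HV-Tree selects the best attribute with high probability once
$$\min_{j\ge2}\; n\gamma_j^2\,\min\{M,\max\{1,Mk/j\}\}$$
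exceeds a polylogarithmic threshold. For every sequence of gaps bounded by $1/4$, this condition is optimal up to logarithmic factors among all interactive protocols with the same communication. For PV-Tree itself we give an explicit finite-sample guarantee. We also give a distribution on which, as machines are added, the success probability of PV-Tree tends to 0 while that of HV-Tree tends to 1.

## 1 Introduction

A decision tree [Breiman et al., 1984] is grown by repeatedly choosing the attribute and threshold with the largest gain. Suppose that $N=nM$ samples with $d$ attributes are spread over $M$ machines. Exchanging complete histograms then costs, for each machine, $d$ times the number of bins. Three lines of work bear on how far this cost can be reduced.

*Summaries*: The machines send compressed histograms [Ben-Haim and Tom-Tov, 2010]. The randomized quantile summaries of Huang and Yi [2019] reach accuracy $\epsilon$ with about $\sqrt M/\epsilon$ words per attribute. At the statistical accuracy $\epsilon=N^{-1/2}$, this is $\sqrt n$ words per machine and attribute. For worst-case data streams, space of order $1/\epsilon$ is necessary and, up to logarithms, sufficient for finding a split [Ta and Vu, 2026].

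*Voting*: In PV-Tree [Meng et al., 2016], each machine votes for its top $k$ attributes, and histograms are collected only for the $2k$ attributes with the most votes. Theorem 4.1 of that paper bounds the success probability from below by
$$\Pr\Big\{\mathrm{Bin}\Big(M,\,1-\sum_{j>k}\delta_j\Big)>\frac M2\Big\},\qquad \delta_j=\alpha_j(n)+4e^{-c_jnl_j^2}.\tag{1}$$
Here $2l_j$ is the difference between the largest and the $j$-th largest gain, and $\alpha_j(n)\to0$ at an unspecified rate. The bound says nothing unless $c_{k+1}nl_{k+1}^2>\log 4$, however many machines there are. Later work shows that voting can aggregate weaker signals in sparse normal means, linear regression and quantile regression [Amiraz et al., 2022; Fonseca and Nadler, 2023; Chang et al., 2026]. Those results separate nonzero from zero coefficients in a parametric model. They do not cover gains, which are nonlinear and are maximized over thresholds.

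*Adaptive elimination*: Bandit algorithms spend more samples on better candidates [Audibert et al., 2010; Karnin et al., 2013], also with several players [Hillel et al., 2013]. Tiwari et al. [2022] use this idea to find splits on one machine with a fixed set of thresholds. Their aim is to save computation.

In this paper we determine, up to logarithmic factors, when the best attribute can be found with a given amount of communication. Our algorithm, HV-Tree, has three steps. 1) *Local voting.* The attributes are dealt at random to the machines, and each machine nominates $k$ of its own. 2) *Hierarchical voting.* Groups of machines merge in pairs, and each merged group keeps $k$ of its $2k$ nominees. 3) *Best attribute identification.* All machines together choose among the last $2k$.

The main difficulty is that a group of $r$ machines must evaluate an attribute almost as accurately as if it had pooled its $nr$ samples. We show that a polylogarithmic number of words per machine is enough, for any distribution. As a result, the attribute of rank $j$ is in effect compared with the best one on $Mk/j$ machines, whereas (1) compares it on one. The gaps also enter through square roots of gains, which improves the sample size quadratically when the gains are small and well separated.

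Several ingredients come from earlier work. The tournament is a distributed form of successive halving [Karnin et al., 2013], and Hillel et al. [2013] give random subsets of candidates to the players. Sampled thresholds and dyadic range counts appear in Ta and Vu [2026]. Assigning different resolutions to different machines appears in Sharifnassab et al. [2019], and sketching by running minima in Cohen [1997]. Our lower bound adapts the arguments of Shamir [2014] and Braverman et al. [2016]. To our knowledge, the scoring procedure and the resulting guarantee, Theorem 4.1, are new.

## 2 Decision Tree

Each machine holds $n$ independent samples from a distribution of $(X,Y)$, where $X\in\mathbb R^d$ and $d\ge2$. The attributes may be dependent and may have atoms. In classification, $Y\in\{0,\dots,K-1\}$ with $K\ge2$, and we put $Z_y=\mathbf 1\{Y=y\}$. In regression, $Y\in[0,1]$, and we put $K=2$, $Z_1=Y$ and $Z_0=1-Y$.

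A node is a region $O\subseteq\mathbb R^d$. A split on attribute $j$ sends $\{X_j\le t\}$, or $\{X_j<t\}$, to side $0$ and the rest to side $1$. Its *table* is
$$p_{sy}=\mathbb E\big[Z_y\,\mathbf 1\{X\in O,\ X\text{ is on side }s\}\big].$$

**Definition 2.1.** *Let $p$ be a nonnegative $2\times K$ table with row sums $p_{s\cdot}$, column sums $p_{\cdot y}$ and total mass $w$. Its information gain and variance gain are*
$$IG(p)=\sum_{s,y}p_{sy}\log\frac{p_{sy}\,w}{p_{s\cdot}\,p_{\cdot y}},\qquad VG(p)=\sum_s p_{s\cdot}(\mu_s-\mu)^2,$$
*where $\mu_s=p_{s1}/p_{s\cdot}$ and $\mu=p_{\cdot1}/w$. Terms of zero mass are omitted.*

These are the usual reductions of entropy and variance, weighted by the probability of the node. We write $G$ for $IG$ in classification and for $VG$ in regression. Empirical gains are obtained by replacing expectations with sample means.

Let $G_j\le1$ be the supremum of the gain over the splits on attribute $j$. For the analysis, number the attributes so that $G_1\ge\dots\ge G_d$. The *gap* of attribute $j$ is
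$$\gamma_j=\sqrt{G_1}-\sqrt{G_j}.$$
It is related to the quantity $l_j=(G_1-G_j)/2$ in (1) by $\gamma_j\ge l_j/\sqrt{G_1}$.

## 3 HV-Tree

The machines communicate with a coordinator. We assume that $M\ge2$ is a power of two; otherwise fewer than half of the machines are left idle. For a confidence parameter $\delta\in(0,1)$, let
$$L=\lceil C_0\log(dKN/\delta)\rceil,$$
where $C_0$ is a large absolute constant. A *word* is an attribute value or an integer of $O(L)$ bits. For $r=1,2,4,\dots,M$, the machines are divided into consecutive *blocks* of size $r$.

Two preparations are made locally. In regression, each label $Y$ is replaced by a Bernoulli$(Y)$ label, which leaves all population tables unchanged. Each sample also receives an independent uniform tag $U\in[0,1]$, and the pairs $(X_j,U)$ are ordered lexicographically to break ties.

*Local Voting*: The coordinator broadcasts a $(k+1)$-wise independent uniform assignment of attributes to machines. A random polynomial of degree at most $k$ over a binary field with at least $\max\{d,M\}$ elements specifies one in $O(k)$ words. Each machine scores its attributes by the square root of their best empirical gain. It keeps the top $k$, or all of them if it has fewer.

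*Hierarchical Voting*: For $r=2,4,\dots,M/2$, each block of size $r$ takes the at most $2k$ attributes kept by its two halves. It scores them by Algorithm 1 and keeps the top $k$.

*Best Attribute Identification*: The block of all machines scores its candidates and selects the top one, $\hat\jmath$. If Algorithm 1 returned the threshold $(x,u)$ for it, the machines report their class counts for $\{X_{\hat\jmath}<x\}$ and $\{X_{\hat\jmath}\le x\}$ and for the whole node. The split with the larger empirical gain is the output. The threshold $-\infty$ stands for the trivial split.

To describe the scoring, fix an attribute $j$. A *class-$y$ point* is the pair $(X_j,U)$ of a sample in $O$ with label $y$. For a block $T$ and an interval $I$, let $c_T^y(I)$ be the number of class-$y$ points of $T$ in $I$. The *estimate of $I$ by $T$* is
$$e_T^y(I)=\frac{c_T^y(I)}{n|T|}\,\mathbf 1\{c_T^y(I)\ge4L\}.$$

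**Algorithm 1** Score$(j,S)$, for a block $S$ of size $r$.

1. *Grid.* For each class, each machine in $S$ reads its points in a fresh uniformly random order. It sends the running minima and the running maxima, at most $L$ of each. It also sends its $4L$ smallest and $4L$ largest points, or all points if it has fewer. Let $g_1<\dots<g_{q-1}$ be all the points received, so that $q\le10KLr+1$. With $g_0=-\infty$ and $g_q=\infty$, the *cells* are $J_i=(g_{i-1},g_i]$.

2. *Ranges.* A *range of level $\ell\ge0$* is a union $J_{a2^\ell+1}\cup\dots\cup J_{(a+1)2^\ell}$ with $a\ge0$ and $(a+1)2^\ell\le q$. The ranges of level $\ell$ are dealt cyclically to the sub-blocks of $S$ of size $\min\{2^\ell,r\}$. The machines of each sub-block report their class counts, which gives the sub-block's estimates of its ranges. The machine that is dealt $J_i$ at level 0 is the *owner* of $J_i$.

3. *Scan.* For $t\in[g_{i-1},g_i)$, define a table $\tilde p(t)$ as follows.
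   - If every machine in $S$ has fewer than $4L$ class-$y$ points in $(-\infty,g_{i-1}]$, set $\tilde p_{0y}(t)=c_S^y((-\infty,g_{i-1}])/(nr)$. The coordinator can test this condition and compute this count from Step 1.
   - Otherwise, partition $J_1\cup\dots\cup J_{i-1}$ into ranges, at most two per level. Let $\tilde p_{0y}(t)$ be the sum of their estimates and the owner's estimate of $(g_{i-1},t]$.
   - Define $\tilde p_{1y}(t)$ in the same way from $[g_i,\infty)$, from $J_{i+1}\cup\dots\cup J_q$ and from $(t,g_i]$.

   The coordinator tells the owner which cases apply and sends the terms that do not depend on $t$. The owner maximizes $G(\tilde p(t))$ by trying $g_{i-1}$ and its own points in $(g_{i-1},g_i)$. It returns a maximizer and its table.

4. *Output.* Return the best $t$ over all cells, with the score $\min\{1,\sqrt{G(\tilde p(t))}\}$.

There are at most $1+\log_2q\le L$ levels of ranges. At each level a machine handles at most $\lceil q/r\rceil=O(KL)$ ranges, at $O(K)$ words each. All table entries are integer multiples of $1/(nr)$. Thus Algorithm 1 takes $O(1)$ rounds and $O(K^2L^2)$ words per machine.

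If the attributes take at most $B$ values, a block can instead collect their histograms and compute the empirical scores exactly. We call this the *histogram version* of HV-Tree.

## 4 Theoretical Analysis

We first fix a node $O$. For $\epsilon\ge0$, define
$$r_j=\min\Big\{M,\max\Big\{1,\frac{Mk}{j}\Big\}\Big\},\qquad W_k(\epsilon)=\min_{2\le j\le d}\;n\,r_j\max\{\gamma_j,\epsilon\}^2,$$
and write $W_k=W_k(0)$.

**Theorem 4.1.** *Let $\Lambda=CKL^5$ for a suitable absolute constant $C$. In both classification and regression, for every distribution and every $\epsilon\ge0$ with $W_k(\epsilon)>\Lambda$, HV-Tree selects an attribute with $\gamma_{\hat\jmath}\le4\epsilon$ with probability at least*
$$1-\delta-\Big(\frac{\Lambda}{W_k(\epsilon)}\Big)^{k}\log_2M.$$
*In particular, for $\epsilon=0$ it selects the most informative attribute. On the same event, the square root of the gain of the returned split is at least $\sqrt{G_{\hat\jmath}}-2\sqrt{\Lambda/N}$. The last term of the probability can be omitted if $k\ge d$ or $n\gamma_{k+1}^2>\Lambda$.*

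*The algorithm uses $O(\log M)$ rounds, and each machine sends and receives $O(kK^2L^2\log M)$ words. The histogram version satisfies the same guarantee with $\Lambda=CKL^2$ and $O(kKB\log M)$ words.*

The proof, given in the appendices, has two parts. (1) A range of $2^\ell$ cells carries roughly a fraction $2^\ell/r$ of the relevant mass and is estimated from $2^\ell$ machines. The two factors cancel in the variance, so every level has the accuracy of $nr$ samples. (2) A block of size $r$ is assigned a fraction $r/M$ of the attributes. The best attribute therefore survives if, up to a constant, fewer than $Mk/r$ attributes are indistinguishable from it with $nr$ samples.

We now discuss the parameters, treating $K$ as fixed and suppressing logarithmic factors.

1. *Local sample size $n$:* The bound (1) needs one machine to reject every attribute of rank above $k$. Theorem 4.1 asks this only for ranks of at least $Mk$. For rank $k+1$ it asks only $N\gamma_{k+1}^2\gtrsim1$, as a centralized learner would.

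2. *Dimension $d$:* Communication depends on $d$ only through $L$. With no assumption on the gaps, we may take $\epsilon^2=2\Lambda/(nr_d)$. For $k\le d\le Mk$ this gives $\gamma_{\hat\jmath}\lesssim\sqrt{d/(kN)}$ for every distribution, with probability at least $1-\delta-2^{-k}\log_2M$.

3. *Number of machines $M$:* If $\gamma_2>0$ and $\delta=1/M$, the success probability tends to 1 as $M\to\infty$ for every fixed $n$, even $n=1$. If $\gamma_j^2\gtrsim j\gamma_2^2$, the centralized condition $N\gamma_2^2\gtrsim1$ is enough for every $M$, already with $k=1$.

4. *Voting size $k$:* PV-Tree sends on the order of $kKB$ words per machine. The histogram version exceeds this by a factor $O(\log M)$. For continuous attributes, full histograms have on the order of $n$ bins per machine, whereas Algorithm 1 costs only polylogarithmically many words.

5. *Whole trees:* The nodes of a tree depend on the data. Multiplying $L$ by $D+1$ extends the guarantee to all nodes of depth at most $D$ in the tree that is actually grown (Section 6.3).

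The next theorem shows that $W_k$ is the right quantity. A protocol may use any number of rounds, public randomness, and messages visible to everyone.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma_2\le\dots\le\gamma_d\le1/4$ and $b>0$ satisfy $W_b\le c/\log(2M)$. For every protocol with at most $Mb$ bits of total communication, there is a distribution with binary attributes and labels such that:*

- *its ordered gaps at the root are at least $\gamma_2,\dots,\gamma_d$, for both gains;*
- *the protocol selects the best attribute with probability at most $3/5$.*

*If the minimum in $W_b$ is attained at an index $j$ with $\gamma_j=\gamma_d$, the attributes can be taken independent.*

On binary attributes, HV-Tree uses $b=k\cdot\mathrm{polylog}(dN)$ bits per machine at constant confidence, and $W_k\le W_b\le(b/k)W_k$. Theorems 4.1 and 4.2 therefore match up to logarithmic factors.

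As a comparison, we analyze the unmodified PV-Tree. Put $\lambda(g)=2$ in regression and $\lambda(g)=\sqrt{2\log(8eK/g)}$ in classification.

**Theorem 4.3.** *(a) Suppose that $\gamma_2>0$. Let*
$$\beta_\nu(\gamma)=32K(2\nu+1)^2\exp\Big(-\frac{\nu\gamma^2}{128K\lambda(G_1/4)^2}\Big),\qquad \rho=\min\Big\{1,\sum_{j>k}\beta_n(\gamma_j)\Big\}.$$
*PV-Tree outputs the most informative attribute with probability at least*
$$\Pr\{\mathrm{Bin}(M,1-\rho)>M/2\}-\sum_{j\ge2}\beta_N(\gamma_j).$$

*(b) For every $n\ge6$ and $k\ge1$, there is a distribution with $d=2k+1$ independent attributes and the following two properties at the root, for all $M$. First, $W_k\ge M/300$. Second, PV-Tree with uniformly random tie-breaking succeeds with probability at most $(2k+1)e^{-M/17}$.*

Part (a) removes the unspecified terms $\alpha_j(n)$ from (1) and replaces $l_j^2$ by $\gamma_j^2\ge l_j^2/G_1$, up to the factor $K\lambda^2$. It also accounts for the choice among the $2k$ finalists, which the proof of (1) does not treat. Part (b) shows that no analysis of PV-Tree can yield Theorem 4.1, so the voting rule has to change.

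For a concrete case, suppose that one attribute has gain $G$, all others have gain 0, and $k<d\le Mk$. Up to constants and logarithms, the total sample sizes compare as follows.

| Result | Total sample size $N$ |
|---|---|
| PV-Tree, needed for (1) to apply | $M/G^2$ |
| PV-Tree, Theorem 4.3(a) | $M/G$ |
| HV-Tree, Theorem 4.1 | $d/(kG)$ |
| Lower bound for all protocols, Theorem 4.2 | $d/(kG)$ |

## 5 Conclusions

Up to logarithmic factors, the single quantity $W_k$ decides whether the most informative attribute can be found with about $k$ words per machine. HV-Tree attains this limit, and one-round majority voting in PV-Tree does not. Our results assume identically distributed machines and, in regression, bounded labels. We have not optimized the constants, the powers of $L$ or the dependence on $K$, and we have run no experiments. Finding the exact logarithmic factors remains open.

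## 6 Appendices

### 6.1 Two tools

We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron et al., 2005, Theorem 5.1]. Let $P_\nu$ be the empirical measure of $\nu$ samples, and consider a class of events with at most $H$ traces on any $2\nu$ points. Each of the inequalities
$$P(A)-P_\nu(A)\le\eta\sqrt{P(A)},\qquad P_\nu(A)-P(A)\le\eta\sqrt{P_\nu(A)}$$
holds for all $A$ in the class, except with probability $4He^{-\nu\eta^2/4}$. Dividing by $\sqrt{P(A)}+\sqrt{P_\nu(A)}$ gives
$$\Pr\Big\{\sup_A\big|\sqrt{P_\nu(A)}-\sqrt{P(A)}\big|>\eta\Big\}\le8He^{-\nu\eta^2/4}.\tag{2}$$

The following lemma transfers such bounds to gains. Square roots of tables are taken entrywise.

**Lemma 6.1.** *Let $0<g\le1$ and $\Phi_g(p)=\sqrt{\max\{G(p),g\}}$. For tables $p,p'$ of mass at most 4,*
$$|\Phi_g(p)-\Phi_g(p')|\le\lambda(g)\,\|\sqrt p-\sqrt{p'}\|_2.$$

**Proof.** By continuity we may assume that all entries are positive. Move the entrywise square root along the segment from $\sqrt p$ to $\sqrt{p'}$ in unit time. The mass stays at most 4. By Cauchy–Schwarz, wherever $G>0$ the derivative of $\sqrt G$ is at most $\|\sqrt p-\sqrt{p'}\|_2\sqrt{V/G}$ in absolute value, where
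$$V=\sum_{s,y}p_{sy}\,(\partial G/\partial p_{sy})^2$$
is evaluated at the current table. It suffices to show that $V\le\lambda(g)^2G$ whenever $G\ge g$.

For the variance gain, $\partial G/\partial p_{sy}=(\mu_s-\mu)(2y-\mu_s-\mu)$. Hence $V\le4G$.

For the information gain, the partial derivative is $u_{sy}=\log\big(p_{sy}w/(p_{s\cdot}p_{\cdot y})\big)$. Put $a_{sy}=p_{sy}(u_{sy}-1+e^{-u_{sy}})\ge0$. Since $\sum p_{sy}e^{-u_{sy}}=w$, we have $\sum a_{sy}=G\le w\log2<4$. For every real $u$,
$$u^2\le(2+u_+)(u-1+e^{-u}).$$
For $u\le0$ this is $e^{-u}\ge1-u+u^2/2$. For $u\ge0$, the right side minus the left side is $u-2+(2+u)e^{-u}$, which vanishes at 0 and is nondecreasing.

We have $e^{u_{sy}}\le w/p_{sy}$. So if $u_{sy}>0$, then $a_{sy}\le4u_{sy}e^{-u_{sy}}\le4e^{-u_{sy}/2}$. Thus $(u_{sy})_+\le2\log(4/a_{sy})$ in all cases. By concavity over the $2K$ entries,
$$V\le2\sum_{s,y}a_{sy}\log\frac{4e}{a_{sy}}\le2G\log\frac{8eK}{G}.\qquad\square$$

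Taking $g=1/N$ and using $\lambda(1/N)^2\le L$, we obtain, for tables of mass at most 4,
$$\big|\sqrt{G(p)}-\sqrt{G(p')}\big|\le N^{-1/2}+\sqrt L\,\|\sqrt p-\sqrt{p'}\|_2.\tag{3}$$

### 6.2 Accuracy of Algorithm 1

Fix an attribute $j$. For a lexicographic threshold $t=(x,u)$, let $p(t)$ be the population table of the split $\{(X_j,U)\le t\}$. It is a convex combination of the tables of $\{X_j<x\}$ and $\{X_j\le x\}$. Both gains are convex when the column sums are fixed, by the joint convexity of $a\log(a/b)$ and $a^2/b$. So one of these two splits is at least as good as $t$, and $\sup_tG(p(t))=G_j$.

**Lemma 6.2.** *Let $\sigma_r=48\sqrt{KL^5/(nr)}$. Suppose that Algorithm 1 is run for every attribute and every block. With probability at least $1-3\delta/4$, every run on a block of size $r$ satisfies*
$$\Big|\min\big\{1,\sqrt{G(\tilde p(t))}\big\}-\sqrt{G(p(t))}\Big|\le\sigma_r\quad\text{for all }t.$$
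*On the same event, the square root of the empirical gain of any split on any block of size $r$ has error at most $3\sqrt{KL^2/(nr)}\le\sigma_r$.*

**Proof.** Write $P_y(I)=\Pr\{X\in O,\ (X_j,U)\in I,\ Y=y\}$ and $F_y(t)=P_y((-\infty,t])$.

*Step 1: an event for the data.* As $j$, $y$ and $I$ vary, these events have at most $dK(2N+1)^2$ traces on $2N$ points. There are fewer than $2M$ blocks. By (2), with probability at least $1-\delta/2$,
$$\Big|\sqrt{\frac{c_T^y(I)}{n|T|}}-\sqrt{P_y(I)}\Big|\le\eta_T:=\sqrt{\frac L{n|T|}}\quad\text{for all }j,y,I,T.\tag{4}$$
From now on we condition on data satisfying (4). The claim about empirical gains follows from (3) and (4).

Inequality (4) also gives
$$|e_T^y(I)-P_y(I)|\le3\eta_T\sqrt{P_y(I)}.\tag{5}$$
Indeed, if $c_T^y(I)\ge4L$, then $\sqrt{P_y(I)}\ge\eta_T$ and the error is at most $\eta_T(2\sqrt{P_y(I)}+\eta_T)$. Otherwise $\sqrt{P_y(I)}\le3\eta_T$ and the error equals $P_y(I)$.

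*Step 2: the grid is fine.* Fix $j$, a block $S$ of size $r$ and a class $y$. In a random order of $n'\le n$ distinct points, the $i$-th is a running minimum with probability $1/i$, independently over $i$. So the number $R$ of running minima satisfies $\mathbb E2^R=n'+1$. It exceeds $L$ with probability at most $(n+1)2^{-L}$.

Call a set $A$ of consecutive class-$y$ points of $S$ a *run*, and let $z$ be its largest point. On machine $m$, the first class-$y$ point read among those at most $z$ is a running minimum. If the machine has such points, that point lies in $A$ with probability
$$\frac{c_m^y(A)}{c_m^y((-\infty,z])}\ge\frac{c_m^y(A)}{2nF_y(z)+2L},$$
by (4). The orders are independent across machines. Hence $A$ contains no running minimum with probability at most $\exp\big(-|A|/(2nF_y(z)+2L)\big)$.

There are at most $N^2$ runs. Take a union bound over runs, machines, classes, blocks, attributes and the two directions. With probability at least $1-\delta/4$, no list of running minima or maxima is truncated, and every run without a grid point satisfies
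$$|A|\le2L(nF_y(z)+L),$$
together with the mirror-image bound for upper tails. Assume that this event holds.

Suppose that $F_y(t)\ge L/n$, and let $I\subseteq(-\infty,t]$ be an interval contained in one cell. Apart from the right endpoint of the cell, the class-$y$ points in $I$, if any, form a run without grid points. Thus $c_S^y(I)\le1+2L(nF_y(t)+L)$. By (4),
$$P_y(I)\le\frac{2c_S^y(I)+2L}{nr}\le\frac{4LnF_y(t)+8L^2}{nr}\le\frac{12L\,F_y(t)}r.\tag{6}$$
Symmetrically, (6) holds for intervals $I\subseteq(t,\infty)$ within one cell, with $P_y((t,\infty))$ in place of $F_y(t)$ in both the hypothesis and the conclusion.

*Step 3: the entries of the table.* Let $t\in[g_{i-1},g_i)$. We claim that
$$\big|\sqrt{\tilde p_{0y}(t)}-\sqrt{F_y(t)}\big|\le\frac{33L^2}{\sqrt{nr}}.\tag{7}$$

Suppose first that every machine has fewer than $4L$ class-$y$ points in $(-\infty,g_{i-1}]$. The next class-$y$ point of each machine, if there is one, is then a grid point. So $(g_{i-1},g_i)$ contains no class-$y$ point of $S$. Hence $\tilde p_{0y}(t)=c_S^y((-\infty,t])/(nr)$, and (7) follows from (4).

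Otherwise some machine has at least $4L$ such points, and (4) gives $F_y(t)\ge L/n$. The algorithm partitions $(-\infty,t]$ into at most $2L+1\le3L$ pieces. A piece estimated by a sub-block of size $2^\ell<r$ lies within $2^\ell$ cells. By (5) and (6), its error is at most
$$3\sqrt{\frac L{n2^\ell}}\cdot\sqrt{\frac{2^\ell\cdot12L\,F_y(t)}r}\le11L\sqrt{\frac{F_y(t)}{nr}}.$$
A piece estimated by $S$ has mass at most $F_y(t)$, so it obeys the same bound by (5). Therefore $|\tilde p_{0y}(t)-F_y(t)|\le33L^2\sqrt{F_y(t)/(nr)}$. Dividing by $\sqrt{F_y(t)}$ proves (7).

The entry $\tilde p_{1y}(t)$ is treated in the same way. In the first case $c_S^y([g_i,\infty))=c_S^y((t,\infty))$, and in the second case $P_y((t,\infty))\ge L/n$.

*Step 4: the gain.* Summing over the $2K$ entries gives
$$\|\sqrt{\tilde p(t)}-\sqrt{p(t)}\|_2\le h:=47L^2\sqrt{K/(nr)}.$$
If $h\le1$, then $\tilde p(t)$ has mass at most 4, and (3) bounds the error by $N^{-1/2}+\sqrt L\,h\le\sigma_r$. Truncation at 1 does not increase the error. If $h>1$, then $\sigma_r>1$ and the claim is trivial. $\square$

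The algorithm uses the tags only to compare sample points. Sending their first $L$ bits therefore produces the same execution, except with probability $N^22^{-L}\le\delta/4$. So, with total probability at least $1-\delta$, every score that a block of size $r$ can compute for an attribute $j$ is within $\sigma_r$ of $\sqrt{G_j}$. We call this the *accuracy event*.

### 6.3 Proof of Theorem 4.1

Take $C=4e\cdot48^2$, so that $4\sigma_r^2=\Lambda/(enr)$. For the histogram version, define $\sigma_r$ by this identity with $\Lambda=CKL^2$. The accuracy event then holds by the last part of Lemma 6.2. Write $W=W_k(\epsilon)$.

*Step 1: counting rivals.* Call a block size $r$ *coarse* if $2\sigma_r\ge\epsilon$. The coarse sizes form an initial segment of $1,2,4,\dots,M$. For a coarse $r$, let
$$R_r=\{j\ge2:\gamma_j\le2\sigma_r\}.$$
If $j\in R_r$, then $W\le nr_j\cdot4\sigma_r^2=\Lambda r_j/(er)$, so $r_j\ge erW/\Lambda>r$. Since $r_j\le M$, the set $R_M$ is empty if $M$ is coarse. Since $r_j>1$, we also have $j\le Mk/r_j$. Therefore
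$$|R_r|\le\frac{Mk\Lambda}{erW}.$$

*Step 2: the random assignment.* Let $r<M$ be coarse. By $(k+1)$-wise independence, the probability that $k$ members of $R_r$ are assigned to the same block of size $r$ as attribute 1 is at most
$$\binom{|R_r|}k\Big(\frac rM\Big)^k\le\Big(\frac{e|R_r|r}{kM}\Big)^k\le\Big(\frac\Lambda W\Big)^k.$$
There are at most $\log_2M$ such sizes. If $k\ge d$ or $n\gamma_{k+1}^2>\Lambda$, then $|R_r|<k$ and these probabilities are zero. Assume that none of these events occurs and that the accuracy event holds.

*Step 3: survival.* At a coarse size $r$, an attribute whose score is at least that of attribute 1 must be attribute 1 or belong to $R_r$. Hence attribute 1 is kept at every coarse $r<M$, and it is selected if $M$ is coarse. This proves the claim for $\epsilon=0$.

At any remaining size $r$, consider the block holding the best attribute still in the tournament. That block keeps its top-scoring candidate. So the smallest gap among the survivors grows by at most $2\sigma_r<\epsilon$. These increments decrease geometrically with ratio $2^{-1/2}$, and their sum is at most $\epsilon/(1-2^{-1/2})\le4\epsilon$.

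*Step 4: the split and the cost.* The threshold returned for $\hat\jmath$ has root gain at least $\sqrt{G_{\hat\jmath}}-2\sigma_M$. By convexity, so does one of the two ordinary splits compared at the end. The empirical comparison loses at most another $2\sigma_M$, and $4\sigma_M\le2\sqrt{\Lambda/N}$. In the histogram version the best empirical split is returned directly and loses at most $2\sigma_M$.

Each machine takes part in at most $2k$ parallel scorings at each of $\log_2M$ block sizes. The communication bounds follow from Section 3. $\square$

**Whole trees.** Multiply $L$ by $D+1$, and use fresh assignments and reading orders at each node. For a node $O$, let $\epsilon_O$ be the least $\epsilon\ge0$ with $W_k(\epsilon)\ge2\Lambda$ at $O$. We claim that, with probability at least $1-\delta-2^{D+1-k}\log_2M$, every node $O$ of depth at most $D$ in the grown tree receives an attribute of gap at most $4\epsilon_O$.

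The possible nodes are intersections of at most $D$ axis-parallel half-spaces, so they have at most $(2d(2N+1))^D$ traces on $2N$ points. With the larger $L$, inequality (4) therefore holds for all of them at once with probability at least $1-\delta/2$. Given the data and the earlier choices, the current node is fixed. Step 2 of Lemma 6.2 and Step 2 above use only the fresh randomness, so they apply conditionally. A union bound over fewer than $2^{D+1}$ nodes proves the claim.

### 6.4 Proof of Theorem 4.2

*Step 1: the distributions.* Let $j$ attain the minimum in $W_b$. Put $\theta=2\gamma_j$ and $\tau=2\gamma_d-\theta$. Let $Y$ be a fair bit, and let $X_i=(2Y-1)\xi_i$, where the signs $\xi_i$ are independent of each other and of $Y$.

Under $P_0$, let $\mathbb E\xi_i=\tau$ for $i\le j$ and $\mathbb E\xi_i=0$ for $i>j$. For $1\le i\le j$, obtain $P_i$ from $P_0$ by raising $\mathbb E\xi_i$ to $\tau+\theta\le1/2$.

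An attribute with $\mathbb E\xi_i=v\ge0$ has
$$VG=\frac{v^2}4,\qquad IG=\sum_{a\ge1}\frac{v^{2a}}{2a(2a-1)}.$$
In both cases $\sqrt G/v$ is nondecreasing and at least $1/2$. So raising $v$ by $x$ raises $\sqrt G$ by at least $x/2$. Under $P_i$, attribute $i$ is thus the best, the other $j-1$ of the first $j$ attributes have gap at least $\gamma_j$, and the rest have gap at least $\gamma_d$. If $\gamma_j=\gamma_d$, then $\tau=0$ and the attributes are independent.

We bound the success probability averaged over $i\le j$. By fixing the randomness we may assume that the protocol is deterministic, with output determined by its transcript $\Pi$. Let $\Pi_i$ be the law of $\Pi$ under $P_i$. The average success probability is at most
$$\frac1j+\frac1j\sum_{i=1}^j\mathrm{TV}(\Pi_0,\Pi_i).$$
As $j\ge2$, it suffices to bound the second term by $1/10$.

For one sample, both Kullback–Leibler divergences between $P_0$ and $P_i$ are at most $2\theta^2$, by the $\chi^2$ bound. If $W_b=N\gamma_j^2$, the divergence for all the data is at most $8W_b$, and Pinsker's inequality finishes the proof for small $c$. We may therefore assume that
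$$n\gamma_j^2\max\{1,Mb/j\}\le c/\log(2M).\tag{8}$$

*Step 2: truncation.* Let $f_i$ be the density of $P_i^n$ with respect to $P_0^n$. It depends only on the $n$ values of $\xi_i$. Its logarithm is a sum of $n$ independent terms in $[-2\theta,2\theta]$, and has mean at most $2n\theta^2$ in absolute value under either law. Put
$$\eta=\sqrt{8n\theta^2\log(200M)}+2n\theta^2.$$
By Hoeffding's inequality, $A=\{|\log f_i|\le\eta\}$ has probability at least $1-1/(100M)$ under both laws.

Define $f_i'=f_i\,P_0^n(A)/P_i^n(A)$ on $A$, and $f_i'=1$ elsewhere. This is a density with $|\log f_i'|\le2\eta$. Its law and $P_i^n$ agree conditionally on $A$, so they are within $1/(100M)$ in total variation. Let $\Pi_i'$ be the law of the transcript when each machine's data have density $f_i'$. Then $\mathrm{TV}(\Pi_i,\Pi_i')\le1/100$.

By (8), $\eta^2\max\{1,Mb/j\}=O(c)$. For small $c$ we have $\eta\le1/4$, and so $f_i'\ge1/2$ and $|f_i'-1|\le4\eta$.

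*Step 3: information in the transcript.* Let $\xi_{m,i}$ be the $n$ values of $\xi_i$ on machine $m$, and put $a_{m,i}=\mathbb E_0[f_i'(\xi_{m,i})\mid\Pi]$. The inputs that produce a given transcript form a product set over the machines. Hence $d\Pi_i'/d\Pi_0=\prod_ma_{m,i}$.

We have $\mathbb E_0a_{m,i}=1$, and $a-1-\log a\le(a-1)^2$ for $a\ge1/2$. Therefore
$$\mathrm{KL}(\Pi_0\|\Pi_i')=\sum_m\mathbb E_0[a_{m,i}-1-\log a_{m,i}]\le\sum_m\mathbb E_0(a_{m,i}-1)^2.$$
Now $|a_{m,i}-1|$ is at most $8\eta$ times the total variation distance between the conditional and unconditional laws of $\xi_{m,i}$. By Pinsker's inequality, $\mathbb E_0(a_{m,i}-1)^2\le32\eta^2I_0(\xi_{m,i};\Pi)$, where $I_0$ is mutual information under $P_0$.

The $\xi_{m,i}$ are independent under $P_0$. So these informations sum to at most the entropy of $\Pi$, which is at most $Mb$. By Pinsker's and Jensen's inequalities,
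$$\frac1j\sum_{i=1}^j\mathrm{TV}(\Pi_0,\Pi_i)\le\frac1{100}+4\eta\sqrt{\frac{Mb}j}\le\frac1{10}$$
for small $c$. $\square$

### 6.5 Proof of Theorem 4.3

*(a)* Let $g=G_1/4$, $\lambda=\lambda(g)$ and $j\ge2$. The suprema of $\Phi_g$ over the splits of attributes 1 and $j$ differ by $\min\{\gamma_j,\sqrt{G_1}/2\}\ge\gamma_j/2$.

Each table entry is the integral over $u\in[0,1]$ of the probability of
$$\{X\in O,\ X\text{ is on side }s,\ Z_y>u\}.$$
For splits on these two attributes, such events have at most $4K(2\nu+1)^2$ traces on $2\nu$ points. Suppose that the deviation in (2) is at most $\eta$ for this class. By the triangle inequality in $L^2(du)$, the square root of every empirical table entry then has error at most $\eta$. By Lemma 6.1, each value of $\Phi_g$ has error at most $\lambda\sqrt{2K}\,\eta$.

If this error is less than $\gamma_j/4$, attribute 1 has strictly larger empirical gain than attribute $j$. Letting $\eta$ increase to $\gamma_j/(4\lambda\sqrt{2K})$ in (2), we find that attribute $j$ ties with or beats attribute 1 on $\nu$ samples with probability at most $\beta_\nu(\gamma_j)$.

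A machine omits attribute 1 only if $k$ other attributes tie with or beat it, and one of these has rank above $k$. So the machines vote for attribute 1 independently, each with probability at least $1-\rho$. There are at most $Mk$ votes, so fewer than $2k$ attributes receive more than $M/2$ of them. A majority therefore makes attribute 1 a finalist. It then wins on the pooled data, except on an event of probability at most $\sum_{j\ge2}\beta_N(\gamma_j)$.

*(b)* Let $X_1$ be Bernoulli$(v)$ with $v=1/(20n)$, and let the other $2k$ attributes be independent and uniform on $[0,1]$. Let $Y=1$ if $X_1=1$, and otherwise let $Y$ be an independent fair bit.

Attribute 1 has variance gain $v(1-v)/4\ge1/(100n)$. By Pinsker's inequality its information gain is at least as large. All other gains are zero. Since $r_j\ge M/3$ for $j\le2k+1$, we get $W_k\ge M/300$.

With probability at least $1-1/20-2^{1-n}>0.9$, a machine sees no sample with $X_1=1$ and sees both labels. On this event attribute 1 has empirical gain zero. Every other attribute has positive empirical gain, as one sees by splitting off its smallest value. So attribute 1 receives the machine's vote with probability at most $0.1$. By symmetry, each other attribute receives it with probability at least $0.45$.

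Apply Hoeffding's inequality at the level $0.275M$. Except with probability $(2k+1)e^{-M/17}$, all $2k$ other attributes receive strictly more votes than attribute 1, which is then not a finalist. $\square$
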